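\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of Wolff's version of the Johnson-Lindenstrauss lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wolff showed, with explicit constants, that a fast Johnson-Lindenstrauss transform generated from few random bits gives almost isometric embeddings into $\ell_2$ and into $\ell_1$. We give a short, self-contained proof of both statements. Once the support of a row is fixed, the corresponding coordinate is a Rademacher sum, and the random support affects our estimates only through the variance of that sum. Neither Stein's method nor Bernstein's inequality is used. The proof also shows that about half as many non-zero entries suffice.
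\end{abstract}

\section{Introduction}

Dimension reduction in Euclidean space rests on the following result of Johnson and Lindenstrauss~\cite{jl}.

\begin{theorem}
There is an absolute constant $C$ such that, whenever $0<\eps<1$ and $d\ge C\eps^{-2}\log N$, any $N$ points of $\ell_2^n$ can be mapped linearly into $\ell_2^d$ with all their distances changed by factors between $1-\eps$ and $1+\eps$.
\end{theorem}

The map is usually random, and a normalized matrix of independent signs will do~\cite{achlioptas}. To make it faster to apply, Ailon and Chazelle~\cite{ac} used a product $PHD$ of a sparse matrix with Gaussian non-zero entries, the Walsh-Hadamard matrix and a diagonal matrix of random signs. Matou\v{s}ek~\cite{matousek} showed that the non-zero entries of $P$ may be signs as well. Both papers also treat the target space $\ell_1^d$, and in both the entries of $P$ are independent.

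Wolff~\cite{wolff} saved random bits by placing exactly $k$ signs in each row of $P$ and by requiring only limited independence in $D$. His analysis works with the unconditional law of a coordinate $W$ of $Pv$, which is a sum of dependent terms. It establishes a Bernstein inequality for such sums, expands the even moments of $W$ up to the tenth, and verifies Bernstein's moment condition for $|W|$ and for a truncation of $W^2$. To locate $\E|W|$, it proves a Berry-Esseen theorem for random samples by Stein's method, using a coupling and fine Gaussian tail bounds.

Here we obtain his theorems, constants included, without these steps. Given the support of the row, $W$ is a Rademacher sum with some variance $Q$. We bound the conditional Laplace transform of $W^2$ by a quadratic polynomial in $Q$, and that of $|W|$ by the exponential of an affine function of $Q$. Both bounds are tight enough near $Q=1$ to preserve the constants, and both can be averaged over the support in one line. Normal approximation is then needed only for independent signs, where one integral suffices.

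Conditioning on the support is an idea of Ailon and Chazelle, in whose model $W$ is conditionally exactly Gaussian. Fandina, H{\o}gsgaard and Larsen~\cite{fhl} used it to find the optimal order of sparsity in that model for the target $\ell_2$. Our auxiliary inequalities are known too. We prove each of them and give its origin where it appears. The contribution of this note is their combination in Section~\ref{sec:conc}.

Among more recent works, Li~\cite{li} gives a unified analysis of matrices with independent columns, and Das, Das Gupta and Goswami~\cite{ddg} track the constants for the transform of Ailon and Chazelle. These concern other models, and we know of no earlier proof of Wolff's theorems besides his own.

\section{Notation}

Fix $\eps\in(0,1)$, $\delta\in(0,\frac12)$, a power of two $n$, and integers $d\ge1$ and $1\le k\le n$. Logarithms are natural, $G$ is a standard normal variable, and
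\[
  m=\lceil\log(n/\delta)\rceil,\qquad \mu=\E|G|=\sqrt{2/\pi}.
\]
The construction of~\cite{wolff} involves three matrices.
\begin{itemize}
\item $D$ is the $n\times n$ diagonal matrix whose diagonal entries $\beta_1,\dots,\beta_n$ are symmetric random signs. Every subfamily of at most $2m$ of them is independent.
\item $H$ is the normalized $n\times n$ Walsh-Hadamard matrix. We use only that it is orthogonal with entries $\pm1/\sqrt n$.
\item $P$ is a $d\times n$ matrix, independent of $D$, whose rows are independent copies of $\sqrt{n/k}\,(\xi_1\eta_1,\dots,\xi_n\eta_n)$. Here $\xi=(\xi_1,\dots,\xi_n)$ is the indicator vector of a uniformly random $k$-element subset of $\{1,\dots,n\}$, and $\eta_1,\dots,\eta_n$ are independent symmetric signs, independent of $\xi$.
\end{itemize}
For $q=1,2$ put
\[
  f_q=d^{-1/q}PHD\colon \ell_2^n\to\ell_q^d .
\]

\section{The results}

We prove the following two statements, which are Theorems 3.1 and 3.2 of~\cite{wolff}.

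\begin{theorem}[the $\ell_2$ case]\label{thm:l2}
If
\[
  d\ge1.55\,\frac{(1+2\eps)^2}{\eps^2}\log(3/\delta),\qquad
  k\ge\max\Big(\frac{8e}{3}\log(6d/\delta),\,20e\Big)\log(2n/\delta),
\]
then each $u\in\ell_2^n$ satisfies, with probability at least $1-2\delta$,
\[
  (1+\eps)^{-1}\norm{u}_2\le\norm{f_2(u)}_2\le(1+\eps)\norm{u}_2 .
\]
\end{theorem}

\begin{theorem}[the $\ell_1$ case]\label{thm:l1}
If, for some $\kappa\in(0,1)$,
\[
  d\ge\frac{\pi+\sqrt{\pi/2}\,\frac83\kappa\eps}{\kappa^2\eps^2}\log(2/\delta),\qquad
  k\ge\max\Big(\frac{9\pi e}{4(1-\kappa)^2\eps^2},\,20e\Big)\log(2n/\delta),
\]
then each $u\in\ell_2^n$ satisfies, with probability at least $1-2\delta$,
\[
  (1-\eps)\norm{u}_2\le\sqrt{\pi/2}\,\norm{f_1(u)}_1\le(1+\eps)\norm{u}_2 .
\]
\end{theorem}

With $\delta=p/N^2$, a union bound turns either theorem into an embedding of $N$ given points that fails with probability less than $p$. For the running time and the number of random bits, see~\cite[Section 3]{wolff}.

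\begin{remark}
The proofs give slightly more. In both conditions on $k$, the factor $\log(2n/\delta)$ can be replaced by $m/2$, because it is used only through~\eqref{eq:r} below. In Theorem~\ref{thm:l1} it is enough that $d\ge\pi\kappa^{-2}\eps^{-2}\log(2/\delta)$.
\end{remark}

\section{Proofs}

The argument has four parts, one in each subsection.
\begin{enumerate}
\item The map $HD$ reduces the problem to a fixed vector $v$ with small coordinates.
\item The conditional variance $Q$ of a coordinate of $Pv$ is close to $1$.
\item A Rademacher sum can be compared with the normal variable of the same variance.
\item Averaging this comparison over $Q$ gives the concentration of $\norm{Pv}_q$.
\end{enumerate}

\subsection{Reduction to a vector with small coordinates}

This step follows~\cite{ac} and, for limited independence, \cite{wolff}.

\begin{lemma}\label{lem:flat}
If $\norm{u}_2=1$ and $V=HDu$, then $\Pr(n\norm{V}_\infty^2>em)\le\delta$.
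\end{lemma}

\begin{proof}
For each $i$ we have $\sqrt n\,V_i=\sum_jx_j\beta_j$ with a deterministic unit vector $x$. Expand the $2m$-th power of this sum. A monomial in the $\beta_j$ has mean $1$ if all its exponents are even, and mean $0$ otherwise. Replacing the $\beta_j$ by independent standard normal variables therefore decreases the mean of no term. Hence
\[
  \E(nV_i^2)^m\le\E G^{2m}=1\cdot3\cdots(2m-1)\le m^m,
\]
the last step by the AM-GM inequality. Markov's inequality gives $\Pr(nV_i^2>em)\le e^{-m}\le\delta/n$, and we sum over $i$.
\end{proof}

By homogeneity we may take $\norm{u}_2=1$ in both theorems. Then $V$ is a unit vector independent of $P$. So from now on we fix a unit vector $v$ with $n\norm{v}_\infty^2\le em$, and it remains to show that $d^{-1/q}\norm{Pv}_q$ violates the required bounds with probability at most $\delta$.

Since $m\le\log(n/\delta)+1\le2\log(2n/\delta)$, the hypotheses of either theorem give
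\begin{equation}\label{eq:r}
  r:=\frac{em}{k}\le\frac{2e\log(2n/\delta)}{k}\le\frac1{10}.
\end{equation}
The numbers $a_j=\sqrt{n/k}\,v_j$ satisfy $a_j^2\le r$ and $\frac kn\sum_ja_j^2=1$. Put
\[
  W=\sum_{j=1}^na_j\xi_j\eta_j,\qquad Q=\E[W^2\mid\xi]=\sum_{j=1}^na_j^2\xi_j ,
\]
so that $\E W^2=\E Q=1$. The rows of $P$ produce independent copies $(W_i,Q_i)$ of $(W,Q)$, and $Pv=(W_1,\dots,W_d)$.

\subsection{The conditional variance of a coordinate}

The dependence among the $\xi_j$ matters only in the next lemma. We handle it with the same product bound as in~\cite{wolff}.

\begin{lemma}\label{lem:Q}
We have $\E(Q-1)^2\le r$, $\E W^4\le3+r$, and
\begin{equation}\label{eq:Q}
  \E e^{\lambda(Q-1)}\le e^{3r\lambda^2/4}\qquad\text{for }0\le\lambda\le1/r .
\end{equation}
\end{lemma}

\begin{proof}
For a set $A$ of $l$ indices, $\E\prod_{j\in A}\xi_j=\frac{k(k-1)\cdots(k-l+1)}{n(n-1)\cdots(n-l+1)}\le(k/n)^l$. Thus
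\[
  \Sigma_1:=\sum_ja_j^4\,\E\xi_j\le r,\qquad
  \Sigma_2:=\sum_{i\ne j}a_i^2a_j^2\,\E\xi_i\xi_j\le1 .
\]
The first two claims follow, as $\E Q^2=\Sigma_1+\Sigma_2$ and $\E W^4=\Sigma_1+3\Sigma_2$.

On $[0,1]$ we have $e^x-1-x\le(e-2)x^2\le\frac34x^2$, so $c_j:=e^{\lambda a_j^2}-1$ lies between $0$ and $(\lambda+\frac34r\lambda^2)a_j^2$. Expanding the product and bounding it term by term, we get
\[
  \E e^{\lambda Q}=\E\prod_j(1+c_j\xi_j)\le\prod_j\Big(1+\frac knc_j\Big)\le e^{\lambda+3r\lambda^2/4}.\qedhere
\]
\end{proof}

\subsection{Rademacher sums and the normal distribution}

\begin{lemma}\label{lem:rad}
Let $b\in\R^n$, $S=\sum_jb_j\eta_j$ and $\sigma=\norm{b}_2$. Then
\begin{align}
  \E e^{t|S|}&\le e^{t\E|S|+t^2\sigma^2/2} &&\text{for } t\in\R,\label{eq:abs}\\
  \E e^{\lambda S^2}&\le(1-2\lambda\sigma^2)^{-1/2} &&\text{for }\lambda\ge0,\ 2\lambda\sigma^2<1,\label{eq:sq}\\
  \big|\E|S|-\mu\sigma\big|&\le1.1\,\norm{b}_\infty .\label{eq:mean}
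\end{align}
\end{lemma}

\begin{proof}
Let $h\colon\R\to\R$ be $1$-Lipschitz. Then $\bar h(x)=\E h(x+b_j\eta_j)$ is again $1$-Lipschitz, and $h(x\pm b_j)=\bar h(x)\pm c(x)$ with $|c(x)|\le|b_j|$. Since $\cosh z\le e^{z^2/2}$, it follows that $\E e^{th(x+b_j\eta_j)}\le e^{t\bar h(x)+t^2b_j^2/2}$. Integrating out the signs one at a time gives
\[
  \E e^{th(S)}\le e^{t\E h(S)+t^2\sigma^2/2}.
\]
For $h(x)=|x|$ this is~\eqref{eq:abs}. For $h(x)=x$, with $G$ independent of $S$, it gives~\eqref{eq:sq}:
\[
  \E e^{\lambda S^2}=\E e^{\sqrt{2\lambda}\,GS}\le\E e^{\lambda\sigma^2G^2}=(1-2\lambda\sigma^2)^{-1/2}.
\]

For~\eqref{eq:mean} we may assume $\norm{b}_\infty=1$. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$, applied to $S$ and to $\sigma G$, yields
\[
  \E|S|-\mu\sigma=\frac2\pi\int_0^\infty\frac{\Delta(t)}{t^2}\,dt,\qquad
  \Delta(t)=e^{-\sigma^2t^2/2}-\prod_j\cos(b_jt).
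\]
For $0<t\le\sqrt2$ put $y_j=b_j^2t^2/2\le t^2/2\le1$ and $y=\sum_jy_j=\sigma^2t^2/2$. By Taylor's formula,
\[
  0\le(1-y_j^2)e^{-y_j}\le1-y_j\le\cos(b_jt)\le1-y_j+y_j^2/6\le e^{-y_j}.
\]
Multiplying over $j$ and using $\prod_j(1-y_j^2)\ge1-\sum_jy_j^2$, we obtain
\[
  0\le\Delta(t)\le e^{-y}\sum_jy_j^2\le\frac{t^2}{2}\,ye^{-y}\le\frac{t^2}{2e}.
\]
For $t>\sqrt2$ we use $|\Delta(t)|\le2$. Altogether $\big|\E|S|-\mu\sigma\big|\le\frac2\pi\big(\frac{\sqrt2}{2e}+\sqrt2\big)<1.1$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:abs} is a case of the bounded differences inequality~\cite{mcdiarmid}. Inequality~\eqref{eq:sq} appears in~\cite{achlioptas}, and the Gaussian linearization is standard; see e.g.~\cite{in}. K\"onig, Sch\"utt and Tomczak-Jaegermann~\cite{kst} proved~\eqref{eq:mean} with the best constant $1-\mu$, and Yu~\cite{yu} recently obtained a quadratic rate. The use of such an estimate for sparse embeddings into $\ell_1$ goes back, as far as we know, to~\cite{matousek}. Our crude constant needs only the integral formula familiar from Haagerup's work~\cite{haagerup}.
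\end{remark}

\subsection{Deviations of $\norm{Pv}_q$ and the proofs of the theorems}\label{sec:conc}

Both lower tails come from one standard bound (see~\cite{maurer}, and~\cite{achlioptas} for the same device in this context). If $Y_1,\dots,Y_d$ are independent copies of $Y\ge0$, with $0<\E Y^2<\infty$, and $s>0$, then
\begin{equation}\label{eq:lower}
  \Pr\Big(\frac1d\sum_iY_i\le\E Y-s\Big)\le\exp\Big(-\frac{ds^2}{2\E Y^2}\Big).
\end{equation}
Indeed, $e^{-x}\le1-x+x^2/2$ for $x\ge0$, so $\E e^{-tY}\le\exp(-t\E Y+t^2\E Y^2/2)$ for $t\ge0$. Now apply Markov's inequality to $e^{-t\sum Y_i}$ with $t=s/\E Y^2$.

\subsubsection{The $\ell_2$ case}

Put $\theta=\eps/(1+2\eps)$, so that $0<\theta<\frac13$ and $1-2\theta=(1+2\eps)^{-1}$.

\begin{prop}\label{prop:l2}
The variable $Z=\frac1d\norm{Pv}_2^2$ satisfies
\[
  \Pr\big(Z\le(1+2\eps)^{-1}\big)\le e^{-d\theta^2/1.55},\qquad
  \Pr(Z\ge1+2\eps)\le e^{-0.65\,d\theta^2}+de^{-3/(4r)}.
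\]
\end{prop}

\begin{proof}
The first bound is~\eqref{eq:lower} with $Y=W^2$ and $s=2\theta$, because $\E W^4\le3.1$.

For the second, \eqref{eq:Q} with $\lambda=1/r$ and Markov's inequality give $\Pr(Q>\frac52)\le e^{-3/(4r)}$. Hence the event $\max_iQ_i>\frac52$ has probability at most $de^{-3/(4r)}$.

Now let $\lambda=\theta/(2+2\theta)$ and $X=\theta(Q-1)$, so that $1-2\lambda Q=(1-X)/(1+\theta)$. If $Q\le\frac52$, then $X\le\frac12$, and~\eqref{eq:sq} and the AM-GM inequality give
\[
  \frac{\E[e^{\lambda W^2}\mid\xi]}{\sqrt{1+\theta}}\le\frac1{\sqrt{1-X}}
  \le\frac12\Big(1+\frac1{1-X}\Big)=1+\frac X2+\frac{X^2}{2(1-X)}\le1+\frac X2+X^2 .
\]
The last polynomial is positive on all of $\R$. Moreover $\E X=0$, and $\E X^2\le\theta^2/10$ by Lemma~\ref{lem:Q}. Therefore
\[
  \E\big[e^{\lambda W^2}\II_{\{Q\le5/2\}}\big]\le\sqrt{1+\theta}\,\Big(1+\frac{\theta^2}{10}\Big)
  \le\exp\Big(\frac\theta2-\frac{\theta^2}4+\frac{\theta^3}6+\frac{\theta^2}{10}\Big).
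\]
On the other hand,
\[
  \lambda(1+2\eps)=\frac{\theta/2}{1-\theta-2\theta^2}\ge\frac\theta2+\frac{\theta^2}2+\theta^3 .
\]
By Markov's inequality and the independence of the rows,
\[
  \Pr\big(Z\ge1+2\eps,\ \max_iQ_i\le\tfrac52\big)
  \le\Big(e^{-\lambda(1+2\eps)}\,\E\big[e^{\lambda W^2}\II_{\{Q\le5/2\}}\big]\Big)^d
  \le e^{-0.65\,d\theta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
The condition on $d$ gives $0.65\,d\theta^2\ge d\theta^2/1.55\ge\log(3/\delta)$. The condition on $k$ and~\eqref{eq:r} give $3/(4r)\ge\log(6d/\delta)$. Since $1+2\eps\le(1+\eps)^2$, Proposition~\ref{prop:l2} shows that $\sqrt Z$ lies outside $[(1+\eps)^{-1},1+\eps]$ with probability at most $\frac\delta3+\frac\delta3+\frac\delta6<\delta$.
\end{proof}

\subsubsection{The $\ell_1$ case}

\begin{prop}\label{prop:l1}
For $0<s\le1$,
\[
  \Pr\Big(\Big|\frac1d\norm{Pv}_1-\mu\Big|\ge s+\frac32\sqrt r\Big)\le2e^{-ds^2/2}.
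\]
\end{prop}

\begin{proof}
From $2\sqrt Q=1+Q-(\sqrt Q-1)^2$, $|\sqrt Q-1|\le|Q-1|$ and Lemma~\ref{lem:Q} we get
\[
  \sqrt Q\le\frac{1+Q}2,\qquad \E\sqrt Q\ge1-\frac r2 .
\]
Note also that $r\le0.4\sqrt r$ by~\eqref{eq:r}. Applying~\eqref{eq:mean} conditionally on $\xi$ gives
\[
  \E|W|\ge\mu\,\E\sqrt Q-1.1\sqrt r\ge\mu-\tfrac32\sqrt r .
\]
So~\eqref{eq:lower} with $Y=|W|$ bounds the lower tail by $e^{-ds^2/2}$.

For the upper tail put $\lambda=s(\mu+s)/2$, so that $0<\lambda\le s\le1$. By~\eqref{eq:abs} and~\eqref{eq:mean},
\begin{align*}
  \E[e^{s|W|}\mid\xi]&\le\exp\Big(s\mu\,\frac{1+Q}2+1.1\,s\sqrt r+\frac{s^2Q}2\Big)\\
  &=\exp\Big(s\mu+1.1\,s\sqrt r+\frac{s^2}2\Big)\,e^{\lambda(Q-1)} .
\end{align*}
By~\eqref{eq:Q}, the last factor has mean at most $e^{rs}\le e^{0.4s\sqrt r}$. Hence
\[
  \E e^{s|W|}\le\exp\Big(s\big(\mu+\tfrac32\sqrt r\big)+\frac{s^2}2\Big),
\]
and Markov's inequality for $e^{s\sum|W_i|}$ bounds the upper tail by $e^{-ds^2/2}$.
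\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Take $s=\kappa\eps\mu$. The condition on $d$ gives $ds^2/2=d\kappa^2\eps^2/\pi\ge\log(2/\delta)$. The condition on $k$ and~\eqref{eq:r} give $r\le8(1-\kappa)^2\eps^2/(9\pi)$, that is, $\frac32\sqrt r\le(1-\kappa)\eps\mu$. By Proposition~\ref{prop:l1}, the event $\big|\frac1d\norm{Pv}_1-\mu\big|\ge\eps\mu$ has probability at most $\delta$.
\end{proof}

\end{document}
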